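# Minimax Limits of Uncertainty Learning for High-dimensional Mean-variance Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factor-based robust portfolio of Wu, Yang, Shang and Zhu (2024) depends on an uncertainty size $\delta$ and a lowest acceptable return $\rho$, both learned from $T$ observations of $p$ assets. We study how well any procedure can learn them. We assume $K\ge2$ pervasive latent factors, nondegeneracy conditions, and uniform versions of that paper's tail, mixing, moment and sparsity conditions. The scaled uncertainty size has minimax rate $p^{-1/2}+\{(\log T)^{1/y}/T\}^{1/2}$, where $y$ is the mixing exponent. The scaled gap between the target return and $\rho$ is uniformly consistently estimable if and only if $p=o(T^2)$. Under bounded row sparsity and a directional fourth-moment bound, its minimax rate has exactly one more term, $\min(1,\sqrt p/T)$. We also find the exact condition under which a rule can keep the oracle portfolio feasible without being more conservative than the oracle rule. In a Gaussian example with $p/T\to\gamma>0$, the original plug-in rule is inconsistent, and we compute its loss of coverage.

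## 1 Introduction

An investor who follows Markowitz (1952) and holds $p$ assets with excess returns $r_t$ solves
$$\min_w\ w^\top\Sigma_rw\quad\text{s.t.}\quad w^\top\mathbf 1_p=1,\quad w^\top\mu=\bar\alpha,\tag{1.1}$$
where $\mu$ and $\Sigma_r$ are the mean and covariance of $r_t$, and $\bar\alpha>0$ is the target return. We call the solution $w^*$ the oracle portfolio. Since $\mu$ and $\Sigma_r$ are unknown, robust formulations optimize against a set of plausible models. Goldfarb and Iyengar (2003) built such sets for the parameters of a factor model. Blanchet, Chen and Zhou (2022) used a Wasserstein ball of size $\delta$, and lowered the target to a level $\rho$ at which $w^*$ remains feasible with a prescribed probability.

Recently, Wu, Yang, Shang and Zhu (2024) (hereafter, WYSZ) carried this approach to high dimension by placing the ball on the latent factors. They derived oracle values $\delta^*$ and $\rho^*$ and proposed plug-in estimators. Their guarantee for $\delta^*$ needs $T=o(p^2)$ and an identification condition. Their guarantee for $\rho^*$ rests on a rate assumption that cannot hold in their model (Remark 1 below). This leaves open when the two parameters can be learned, and how accurately.

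In this paper, we answer these questions for $d=T\delta^*$ and $M=\sqrt T(\bar\alpha-\rho^*)$, which are both of order one. We work with a fixed number $K\ge2$ of factors, under the assumptions of Subsection 4.1.

First, we prove that no estimator of $M$ has worst-case error of smaller order than
$$\frac1{\sqrt p}+\sqrt{\frac{(\log T)^{1/y}}T}+\min\Big(1,\frac{\sqrt p}T\Big).\tag{1.2}$$
The first two terms also bound the error for $d$. The three terms come from the indeterminacy of the factors, their persistence, and the unknown distance of $\mathbf 1_p$ from the loading space. More assets thus help at first and eventually make the problem impossible.

Second, we construct estimators that attain the bound for $d$ and are consistent for $M$ throughout the possible range $p=o(T^2)$. They attain (1.2) when the error covariance has boundedly many nonzero entries per row and the errors have bounded fourth moments in every direction. Neither $T=o(p^2)$ nor an identification condition is needed.

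Third, we consider markets in which diversification reduces variance to $O(p^{-\phi})$. A rule can match the oracle rule on these markets, while keeping $w^*$ feasible on the whole class, if and only if $p^{1/2-\phi}=o(T)$.

Finally, we show that the plug-in rule already fails when $p$ and $T$ are comparable. In a Gaussian example, its nominal 95% coverage has a limit that can be as low as 64% at $p/T=0.8$.

Our paper also relates to work on portfolios with estimated loadings. Goldberg, Papanicolaou and Shkolnik (2022) showed that principal components overstate the dispersion of betas, and Gurdogan and Shkolnik (2024) extended their correction to several factors. This bias drives our example. Those papers hold $T$ fixed and keep $\mathbf 1_p$ at a nonvanishing angle from the estimated loading space. Ding, Li and Zheng (2021) and Chang, Ding, Shi and Zhang (2026) studied the risk of estimated minimum variance portfolios under diversification conditions. We allow the angle to vanish at any speed and give bounds for all estimators.

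Several tools are borrowed. The order $\sqrt p/T$ and the random-sign prior are classical for quadratic functionals (Ingster and Suslina, 2003). Verzelen and Gassiat (2018), Kong and Valiant (2018) and Fan, Weng and Zhou (2019) treat related functionals of independent observations without latent factors. Combining loadings from different subsamples follows Anatolyev and Mikusheva (2022), and extracting factors with predetermined weights follows Fan and Liao (2022). The first term of (1.2) uses a dynamic version of the factor indeterminacy of Guttman (1955). The second is the usual cost of estimating a very smooth spectral density (see Efromovich, 1998).

Section 2 reduces the oracle parameters to low-dimensional quantities. Section 3 constructs the estimators, and Section 4 states the lower and upper bounds. Section 5 presents the example, and Section 6 concludes. Proofs are in the supplementary material.

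We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral (or Euclidean), Frobenius and entrywise norms, and $|X|_k=(\mathrm E|X|^k)^{1/k}$. The projection onto the columns of $A$ is $P_A$, and $P_A^\perp=I-P_A$. The $k$th coordinate vector is $\iota_k$, and $\Phi$ is the standard normal distribution function.

## 2 Methodology

### 2.1 Oracle Parameters under Factor Structure

We observe
$$r_t=BF_t+e_t,\qquad t=1,\dots,T,$$
where $B$ is $p\times K$. The latent factors are normalized by $\mathrm EF_tF_t^\top=I_K$. Put
$$\mu_f=\mathrm EF_t,\quad\Sigma_f=I_K-\mu_f\mu_f^\top,\quad\Sigma_e=\mathrm{Var}(e_t),\quad V_g=\sum_{h\in\mathbb Z}\mathrm{Cov}(F_0,F_h).$$
The errors are centered and uncorrelated with $F_t$, so $\mu=B\mu_f$ and $\Sigma_r=B\Sigma_fB^\top+\Sigma_e$.

With squared Euclidean transport cost, the robust problem of WYSZ has feasible set
$$\mathcal F_{\delta,\rho}=\{w:\ w^\top\mathbf 1_p=1,\ w^\top B\bar F\ge\rho+\sqrt\delta\,\|B^\top w\|\},\qquad\bar F=T^{-1}\textstyle\sum_tF_t.\tag{2.1}$$
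Fix $\alpha_0\in(0,1)$ and $\epsilon\in(0,1/2)$, and let $z=\Phi^{-1}(1-\epsilon)$. Let $\chi(V)$ be the $1-\alpha_0$ quantile of $\|N(0,V)\|^2$, and let $x^*=B^\top w^*$ be the oracle's factor exposure. The oracle values of WYSZ are $\delta^*=d/T$ and $\rho^*=\bar\alpha-M/\sqrt T$, where
$$d=\frac{\chi(V_g)}{4(1-\|\mu_f\|^2)},\qquad M=\sqrt d\,\|x^*\|+z\sqrt{x^{*\top}V_gx^*}.\tag{2.2}$$
We take (2.2) as a definition. The theorems below are unchanged if 4 is replaced by another positive constant. WYSZ state the return constraint in (1.1) as an inequality and treat it as binding. It does bind in every model used for our negative results.

A *rule* is a function $(\hat\delta,\hat\rho)$ of the returns with $\hat\delta\ge0$. We write $\hat d=T\hat\delta$ and $\hat M=\sqrt T(\bar\alpha-\hat\rho)$. Since $x^{*\top}\mu_f=\bar\alpha$,
$$w^*\in\mathcal F_{\hat\delta,\hat\rho}\iff\sqrt T\,x^{*\top}(\bar F-\mu_f)\ge\hat d^{1/2}\|x^*\|-\hat M.\tag{2.3}$$

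### 2.2 Factor Exposure of the Oracle Portfolio

We measure diversification by
$$\Lambda=\mathbf 1_p^\top\Sigma_r^{-1}\mathbf 1_p-\frac{(\mathbf 1_p^\top\Sigma_r^{-1}\mu)^2}{\mu^\top\Sigma_r^{-1}\mu}.$$
Its reciprocal is the smallest variance of a fully invested portfolio with zero expected excess return. Let $\Omega=\Sigma_e^{-1}$ and $G=B^\top\Omega B$. The generalized least squares regression of $\mathbf 1_p$ on $B$ gives
$$a=G^{-1}B^\top\Omega\mathbf 1_p,\quad\theta=\mathbf 1_p-Ba,\quad\Pi=\Omega-\Omega BG^{-1}B^\top\Omega,\quad D=\theta^\top\Omega\theta=\theta^\top\Pi\theta.\tag{2.4}$$
For $u,b\in\mathbb R^K$ with $u\ne0$, and $\lambda\in(0,\infty]$, define
$$\mathsf x(u,b,\lambda)=\frac{\bar\alpha u}{\|u\|^2}+\frac1\lambda\Big(1-\frac{\bar\alpha\,b^\top u}{\|u\|^2}\Big)P_u^\perp b.$$

**Theorem 1.** *Suppose that $B$ has rank $K$, $\Sigma_e\succ0$ and $0<\|\mu_f\|<1$. Let $N=(I_K+G^{-1})^{-1/2}$. Then*
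$$\Lambda=D+\|P^\perp_{N\mu_f}Na\|^2,$$
*and, if $\Lambda>0$, then $x^*=N\,\mathsf x(N\mu_f,Na,\Lambda)$.*

For pervasive factors $N=I_K+O(1/p)$. Hence $x^*$ is determined, up to $O(1/p)$, by two $K$-vectors and the scalar $D$.

**Remark 1.** Assumption 10(b) of WYSZ requires $\mu^\top\Sigma_r^{-1}\mu\asymp p^\phi$. However,
$$\mu^\top\Sigma_r^{-1}\mu=\sup_w\frac{(w^\top B\mu_f)^2}{w^\top\Sigma_rw}\le\mu_f^\top\Sigma_f^{-1}\mu_f,$$
which is bounded for their fixed nondegenerate factor distribution. So $\phi\le0$. Their Assumption 10(c) requires $p^{3/2-3\phi}T^{1/4}p^{-1/2}\to0$, but this quantity is at least $pT^{1/4}$. The hypotheses of their Theorem 5 are therefore incompatible. We retain the diversification part of their assumption as a lower bound on $\Lambda$.

## 3 Uncertainty Quantification

Let $n=\lfloor T/5\rfloor$ and take the separated blocks $I_1=\{1,\dots,n\}$, $I_2=\{2n+1,\dots,3n\}$ and $I_3=\{4n+1,\dots,5n\}$. Put $S_j=n^{-1}\sum_{t\in I_j}r_tr_t^\top$ and
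$$s_T=\sqrt p/T,\qquad\omega_T=p^{-1/2}+\sqrt{\log p/T}.$$
The tuning below uses the constants $C_0$ and $y$ of Subsection 4.1.

### 3.1 Choice of $\delta$

Let the diagonal matrix $\hat J$ contain the $K$ largest eigenvalues of $S_1$, with orthonormal eigenvectors $\hat U$. Set
$$W=\hat U\hat J^{-1/2},\quad\hat B=\hat U\hat J^{1/2},\quad\hat F_t=W^\top r_t,\quad\hat\mu_f=T^{-1}\textstyle\sum_{t\le T}\hat F_t.\tag{3.1}$$
With $q_T=\lceil(2C_0\log T)^{1/y}\rceil$, define
$$\hat V=\frac1T\sum_{s,t\le T,\ |s-t|\le q_T}(\hat F_s-\hat\mu_f)(\hat F_t-\hat\mu_f)^\top,\qquad\hat d=\frac{\chi(\hat V)}{4(1-\|\hat\mu_f\|^2)}.\tag{3.2}$$
The targets (2.2) are invariant under rotations of the factors, so the rotation need not be identified.

### 3.2 Choice of $\rho$

Obtain $\hat\Sigma_e$ from $S_1-\hat B\hat B^\top$ by setting to zero the off-diagonal entries of absolute value at most $C_\tau\omega_T$. Here $C_\tau$ is a sufficiently large constant depending on $K,C_0,y$. Define $\hat a$ and $\hat\Pi$ by substituting $(\hat B,\hat\Sigma_e)$ into (2.4).

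The same substitution fails for $D$. Every loading carries an error of order $T^{-1/2}$, and the $p$ squared errors create a bias of order $p/T$. We instead multiply residuals from the other two blocks:
$$\hat\theta_j=\mathbf 1_p-S_jW(W^\top S_jW)^{-1}W^\top\mathbf 1_p,\qquad\hat\Lambda=\hat\theta_2^\top\hat\Pi\hat\theta_3+\|P^\perp_{\hat\mu_f}\hat a\|^2.\tag{3.3}$$
This replaces the bias by noise of order $s_T$. For a candidate value $\lambda$ of $\Lambda$, let
$$\hat M(\lambda)=\hat d^{1/2}\|\hat x\|+z\sqrt{\hat x^\top\hat V\hat x},\qquad\hat x=\mathsf x(\hat\mu_f,\hat a,\lambda).$$
When $\hat\Lambda$ is at the noise level, accuracy is served by rounding it up, whereas feasibility requires covering every possible $\Lambda$. We therefore give two rules.

### 3.3 Implementation

**Algorithm 1** (Choice of $\delta$ and $\rho$).

1. Compute (3.1) and (3.2), and set $\hat\delta=\hat d/T$.
2. Compute $\hat\Sigma_e$, $\hat a$, $\hat\Pi$ and (3.3).
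3. For the *accurate rule*, set $\hat M_A=\hat M(\max\{\hat\Lambda,s_T\})$.
4. For the *safe rule*, choose $k_T\to\infty$. If $\hat\Lambda\ge k_Ts_T$, set $\hat M_S=\hat M(\hat\Lambda)$. Otherwise set $\hat M_S=\max\{\hat M(\underline\Lambda),\hat M(\infty)\}$, where $\underline\Lambda=\max\{\|P^\perp_{\hat\mu_f}\hat a\|^2,1/C_0\}$.
5. Return $\hat\rho=\bar\alpha-\hat M_A/\sqrt T$ or $\hat\rho=\bar\alpha-\hat M_S/\sqrt T$.

If a step is undefined, return zeros. This event has vanishing probability under our assumptions.

## 4 Theoretical Limits of Parameter Estimates

### 4.1 Basic Assumptions

Fix $K\ge2$, $\bar\alpha>0$, $y\in(0,1]$, $\varsigma\in[0,1)$ and $\phi\in[0,1]$. Fix also a constant $C_0$ that is sufficiently large in terms of $K$. The dimension $p\to\infty$ and the sparsity level $m\ge1$ depend on $T$.

**Assumption 1.**

(a) The process $\{(F_t,e_t)\}$ is strictly stationary, with $\mathrm Ee_t=0$, $\mathrm Ee_tF_t^\top=0$ and $\mathrm EF_tF_t^\top=I_K$.

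(b) Its strong mixing coefficients satisfy $\alpha(h)\le\exp(-h^y/C_0)$ for $h\ge1$.

(c) Each coordinate $X$ of $(F_t,e_t)$ satisfies $\mathbb P(|X|>s)\le C_0\exp(-s^y/C_0)$ for $s>0$.

**Assumption 2.**

(a) $\|B\|_{\max}\le C_0$ and $\lambda_{\min}(B^\top B)\ge p/C_0$.

(b) The eigenvalues of $\Sigma_e$ lie in $[1/C_0,C_0]$, and $\max_i\sum_j|\Sigma_{e,ij}|^\varsigma\le m$, with $0^0=0$.

(c) For $s,t\le T$, $\mathrm E|e_s^\top e_t-\mathrm Ee_s^\top e_t|^4\le C_0p^2$ and $\mathrm E\|B^\top e_t\|^4\le C_0p^2$.

**Assumption 3.** $1/C_0\le\|\mu_f\|^2\le1-1/C_0$, $\lambda_{\min}(V_g)\ge1/C_0$, and $\Lambda\ge p^\phi/C_0$.

**Assumption 4.** $\log p=o(T^{y/6})$ and $m\,\omega_T^{1-\varsigma}\to0$.

Assumptions 1, 2 and 4 are uniform versions of Assumptions 4–7 of WYSZ and their condition on $\log p$, which go back to Fan, Liao and Mincheva (2013). We use one exponent for the tails and the mixing rate. As there, errors and factors need only be uncorrelated at the same date. Assumption 3 replaces their Assumption 10.

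Let $\mathcal C_\phi$ be the class of laws satisfying Assumptions 1–3. The largest class is $\mathcal C_0$. It allows $\mathbf 1_p$ to lie in the loading space, as happens when every asset has unit exposure to a market factor. Statements with $O_p$ and $o_p$ are uniform over the class concerned. For one refinement we use
$$\sup_{\|v\|=1}\mathrm E(v^\top e_t)^4\le C_0.\tag{4.1}$$

### 4.2 Minimax Rates

Define
$$\eta_T=\frac1{\sqrt p}+\sqrt{\frac{(\log T)^{1/y}}T},\qquad\psi_T=p^{-\phi}\min\Big(1,\frac{p^{1/2-\phi}}T\Big),\qquad\nu_T=m\,\omega_T^{1-\varsigma}+\sqrt{\frac{\ell_p}T}.$$
Here $\ell_p=(\log p)^{3/y}$ in general, and $\ell_p=1$ when (4.1) is imposed. Assumption 4 gives $\nu_T\to0$.

**Theorem 2.** *There is $c>0$ such that, for all large $T$,*
$$\inf_{\tilde d}\sup_{\mathcal C_\phi}\mathbb P(|\tilde d-d|\ge c\eta_T)\ge\frac14,\qquad\inf_{\tilde M}\sup_{\mathcal C_\phi}\mathbb P\{|\tilde M-M|\ge c(\eta_T+\psi_T)\}\ge\frac14,$$
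*where the infima are over all estimators. The bounds hold already for Gaussian laws with $\Sigma_e=I_p$. The term $\psi_T$ remains if the factors are observed and their law is known.*

**Theorem 3.** *Under Assumption 4, uniformly over $\mathcal C_\phi$, Algorithm 1 satisfies*
$$\hat d-d=O_p(\eta_T),\qquad\hat M_A-M=O_p(\eta_T+\psi_T+p^{-\phi}\nu_T),\qquad\frac{\hat\Lambda}\Lambda-1=O_p\Big(\frac{p^{1/2-\phi}}T+\nu_T\Big).$$

**Corollary 1.** *Under Assumption 4, the minimax rate for $d$ over $\mathcal C_\phi$ is $\eta_T$, and $M$ is uniformly consistently estimable over $\mathcal C_0$ if and only if $p=o(T^2)$. The minimax rate for $M$ over $\mathcal C_\phi$ is $\eta_T+\psi_T$ in each of the following cases:*

*(a) $\phi\ge1/2$;*

*(b) $0<\phi<1/2$, $\varsigma=0$ and $m=O(p^\phi)$;*

*(c) $\phi=0$, $\varsigma=0$, $m=O(1)$, and (4.1) is imposed.*

The accurate rule attains these rates without knowing $\phi$ or $m$. For comparison, the bound that WYSZ use for $V_g$ is the bandwidth times $T^{-1/2}+T^{1/4}p^{-1/2}$. At $p\asymp T$ this exceeds $T^{-1/4}$, whereas $\eta_T$ is $T^{-1/2}$ up to a logarithmic factor.

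### 4.3 Feasibility of the Oracle Portfolio

The purpose of lowering the target is to keep $w^*$ in the set (2.1), which, as in WYSZ, involves the true loadings and factors. Call a rule *valid* if
$$\liminf_{T\to\infty}\ \inf_{\mathcal C_0}\mathbb P(w^*\in\mathcal F_{\hat\delta,\hat\rho})\ge1-\epsilon.$$
Validity alone can be had by making $\hat\rho$ very low. Call a rule *tight on $\mathcal C_\phi$* if $\hat d\ge d-o_p(1)$ and $\hat M\le M+o_p(1)$ uniformly there. A tight rule offers, to first order, at least the oracle's uncertainty size and acceptable return.

**Theorem 4.** *Under Assumption 4, the safe rule is valid for every $k_T\to\infty$. Moreover, the following are equivalent:*

*(i) $p^{1/2-\phi}=o(T)$;*

*(ii) some valid rule is tight on $\mathcal C_\phi$;*

*(iii) some estimator satisfies $\tilde\Lambda/\Lambda=1+o_p(1)$ uniformly over $\mathcal C_\phi$.*

*Under (i), the safe rule is tight on $\mathcal C_\phi$ whenever $k_Ts_T=o(p^\phi)$.*

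For $\phi>0$, Theorem 3 gives consistency for $M$ even when (i) fails. The obstacle in Theorem 4 is that the data cannot then confirm that the market is diversified.

## 5 An Example

### 5.1 Basic Set-up

Group the assets into pairs $(2i-1,2i)$, leaving one over if $p$ is odd. Choose orthogonal vectors $b_2,\dots,b_K$ that are constant on pairs, orthogonal to $\mathbf 1_p$, bounded entrywise, and satisfy $\|b_k\|^2=p/k$. For instance, support each on its own $2\lfloor p/(4K)\rfloor$ pairs, with opposite signs on the two halves. Let $v$ have bounded entries that sum to zero within each pair, vanish on any unpaired asset, and satisfy $h=\|v\|^2\le p$. For $\mu_0\in(0,1)$, set
$$B=(\mathbf 1_p+v,\ b_2,\dots,b_K),\qquad F_t=\mu_0\iota_2+\Sigma_f^{1/2}f_t,\qquad\Sigma_f=I_K-\mu_0^2\iota_2\iota_2^\top.$$
In the baseline law $\mathbb P_v$, the vectors $f_t\sim N(0,I_K)$ and $e_t\sim N(0,I_p)$ are all independent.

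The columns of $B$ are orthogonal, $a=p\iota_1/(p+h)$ and $D=ph/(p+h)$. With $\beta=\bar\alpha/\mu_0$, Theorem 1 gives
$$\Lambda=\frac{p(1+h)}{p+h+1}\ge\frac{1+h}3,\qquad x^*=\frac{\iota_1}{1+h}+\beta\iota_2.\tag{5.1}$$
Thus $\mathbb P_v\in\mathcal C_\phi$ when $1+h\ge p^\phi$ and $C_0$ is large in terms of $K$, $\mu_0$ and the bound on the entries of $v$. Also, $\mu$ is an eigenvector of $\Sigma_r$ orthogonal to $\mathbf 1_p$. The global minimum variance portfolio therefore has zero expected return, so the return constraint binds.

Under $\mathbb P_v$ we have $V_g=\Sigma_f$, so $d$ does not depend on $v$, and $M=\mathsf M(1/(1+h))$, where
$$\mathsf M(t)=\sqrt{d(t^2+\beta^2)}+z\sqrt{t^2+(1-\mu_0^2)\beta^2}.$$
For $\gamma\in[0,\infty]$, define
$$\pi(\gamma)=\Phi\left(\frac{\mathsf M(1/(1+\gamma))-\sqrt{d(1+\beta^2)}}{\sqrt{1+(1-\mu_0^2)\beta^2}}\right).$$
This function decreases strictly from $\pi(0)=1-\epsilon$.

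### 5.2 Performance of Selected $\rho$

The plug-in rule of WYSZ computes (3.1) from the full sample and substitutes $\hat B$, $\hat\mu_f$, an estimator $\hat\Sigma_e$ and an estimator $\hat V$ into (1.1) and (2.2). We allow any estimators satisfying, under $\mathbb P_0$,
$$\|\hat\Sigma_e-I_p\|=o_p(1),\qquad\hat V-(I_K-\hat\mu_f\hat\mu_f^\top)=o_p(1).\tag{5.2}$$
These are the consistency properties that WYSZ state for their choices (their Lemma 1 and Theorem 4).

**Theorem 5.** *(a) Let $p/T\to\gamma\in(0,\infty)$ and assume (5.2). Under $\mathbb P_0$, the plug-in rule has $\hat M\to\mathsf M(1/(1+\gamma))<M$ in probability, and*
$$\mathbb P_0(w^*\in\mathcal F_{\hat\delta,\hat\rho})\to\pi(\gamma)<1-\epsilon.$$
*The limit is the same if $B$ and $\bar F$ in (2.1) are replaced by $\hat B$ and $\hat\mu_f$.*

*(b) Suppose that $p^{1/2-\phi}/T\not\to0$ and $C_0$ is large in terms of $K$ and $\mu_0$. Then every rule that is tight on $\mathcal C_\phi$ satisfies $\liminf_T\mathbb P_0(w^*\in\mathcal F_{\hat\delta,\hat\rho})\le\pi(\infty)$.*

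Table 1 evaluates the formula. The ratios 0.4 and 0.8 are those in the empirical study of WYSZ.

**Table 1.** Limiting coverage $\pi(\gamma)$ for $K=2$ and $\alpha_0=\epsilon=0.05$, as $\mu_0\to0$ with $\beta$ fixed.

| | $\gamma=0$ | $\gamma=0.4$ | $\gamma=0.8$ | $\gamma=2$ | $\gamma=\infty$ |
|---|---|---|---|---|---|
| $\beta=1$ | 0.95 | 0.90 | 0.86 | 0.82 | 0.79 |
| $\beta=1/2$ | 0.95 | 0.84 | 0.76 | 0.62 | 0.52 |
| $\beta\to0$ | 0.95 | 0.80 | 0.64 | 0.39 | 0.11 |

## 6 Conclusion

Under Assumptions 1–4, the two parameters of the factor-based robust portfolio respond differently to dimension. The rate for the uncertainty size improves as assets are added. The acceptable return depends on the distance of $\mathbf 1_p$ from the loading space, and it can be learned on the whole class exactly when $p=o(T^2)$. Sample splitting reaches this limit, while the plug-in rule can fail at $p\asymp T$. Outside the cases of Corollary 1, we have not determined whether the term $p^{-\phi}\nu_T$ is necessary. It affects neither threshold.

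# Supplementary Material

## A Proofs of the Main Results

The constants $c,C>0$ depend only on the fixed parameters. Uniform statements are proved along an arbitrary sequence of laws in the class.

### A.1 Proof of Theorem 1

Let $\tilde\Sigma=\Sigma_r+\mu\mu^\top=BB^\top+\Sigma_e$. When $w^\top\mu$ is fixed, the quadratic forms of $\tilde\Sigma$ and $\Sigma_r$ differ by a constant. Replacing $\Sigma_r$ by $\tilde\Sigma$ therefore leaves $w^*$ unchanged. It also leaves $\Lambda$ unchanged, since $1/\Lambda$ is the minimum of either form over $\{w^\top\mathbf 1_p=1,\ w^\top\mu=0\}$. If this set is empty, both versions of $\Lambda$ vanish.

Since $B^\top\Omega\theta=0$, we have $\tilde\Sigma\Omega\theta=\theta$. Also $\tilde\Sigma\Omega B=B(I_K+G)$. Hence
$$B^\top\tilde\Sigma^{-1}B=N^2,\qquad B^\top\tilde\Sigma^{-1}\theta=0,\qquad\theta^\top\tilde\Sigma^{-1}\theta=D.$$
Put $u=N\mu_f$, $b=Na$, $t=b^\top u/\|u\|^2$ and $\zeta=\mathbf 1_p-t\mu=B(a-t\mu_f)+\theta$. In the inner product given by $\tilde\Sigma^{-1}$, the vectors $\mu$ and $\zeta$ are orthogonal, with squared lengths $\|u\|^2$ and $\|P_u^\perp b\|^2+D$. The latter is $\Lambda$ by definition.

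The constraints read $w^\top\mu=\bar\alpha$ and $w^\top\zeta=1-t\bar\alpha$. Therefore
$$w^*=\tilde\Sigma^{-1}\Big\{\frac{\bar\alpha\mu}{\|u\|^2}+\frac{(1-t\bar\alpha)\zeta}\Lambda\Big\}.$$
Multiply by $B^\top$, using $B^\top\tilde\Sigma^{-1}\mu=Nu$ and $B^\top\tilde\Sigma^{-1}\zeta=NP_u^\perp b$. $\square$

### A.2 Proof of Theorem 2

We use the set-up of Subsection 5.1. Let $p_0=\lfloor p/4\rfloor$ and $\zeta_i=(\iota_{2i-1}-\iota_{2i})/\sqrt2$. For $h_0,h_1\ge0$ and $\sigma\in\{-1,1\}^{p_0}$, put
$$v_0=\sqrt{h_0/p_0}\sum_{i\le p_0}\zeta_i,\qquad v_\sigma=v_0+\sqrt{h_1/p_0}\sum_{i\le p_0}\sigma_i\zeta_{p_0+i}.$$
Then $\|v_0\|^2=h_0$ and $\|v_\sigma\|^2=h_0+h_1$.

**Lemma 1.** *Let the errors be i.i.d. $N(0,I_p)$ and independent of the factors, and let the $F_{1t}$ be i.i.d. $N(0,1)$. Let $\mathbb Q$ be the law of $(r_t,F_t)_{t\le T}$ under $v_0$, and $\bar{\mathbb Q}$ the uniform mixture of its laws under $v_\sigma$. For large $T$,*
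$$\mathrm{KL}(\mathbb Q\,\|\,\bar{\mathbb Q})\le2(h_1/s_T)^2.$$
*If $h_1=O(s_T)$, then $\bar{\mathbb Q}(\mathcal A_T)\to0$ implies $\mathbb Q(\mathcal A_T)\to0$.*

*Proof.* Condition on the factors and put $\lambda^2=(h_1/p_0)\sum_tF_{1t}^2$. Then
$$d\bar{\mathbb Q}/d\mathbb Q=\prod_{i\le p_0}e^{-\lambda^2/2}\cosh(\lambda Z_i),$$
where the $Z_i$ are standard normal under $\mathbb Q$. Since $\log\cosh x\ge x^2/2-x^4/12$, the conditional divergence is at most $p_0\lambda^4/4$. Its expectation is $h_1^2T(T+2)/(4p_0)\le2h_1^2T^2/p$. The last claim follows from $\mathbb Q(\mathcal A)\log\{1/\bar{\mathbb Q}(\mathcal A)\}\le\mathrm{KL}(\mathbb Q\|\bar{\mathbb Q})+\log2$. $\square$

Suppose a parameter takes one value under a law and another under every component of a mixture, and the divergence in either direction is at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Every estimator then errs by at least half the separation, with probability at least $1/4$, under one of these laws. We apply this three times with $\mu_0=1/2$. The largest of the three bounds is at least a third of their sum.

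In Steps 1 and 2, fix $v$ with $\|v\|^2=p$ and entries of equal magnitude on the paired assets, so that $\Lambda\ge p/3$. Write $b_1=\mathbf 1_p+v$. Both steps change $V_g$ while keeping $B$, $\Sigma_e$ and $\mu_f$, and hence $x^*$, fixed. The function $\chi$ is homogeneous of degree one and increasing in each eigenvalue. So a change to $V_g'\succeq(1+t)V_g$, with $t\le1$, increases both $d$ and $M$ by at least $ct$.

*Step 1: the term $p^{-1/2}$.* Let $t_k=\Sigma_{f,kk}^{1/2}\|b_k\|$, which lies in $[1,\sqrt{2p}]$ for large $p$. Let $Z_t\sim N(0,I_K)$ and $e_t^\perp\sim N(0,P_B^\perp)$ be independent i.i.d. sequences. Given a sequence $Y_t$, define
$$f_{kt}=\frac{t_kZ_{kt}+Y_{kt}}{\sqrt{1+t_k^2}},\qquad e_t=\sum_k\frac{Z_{kt}-t_kY_{kt}}{\sqrt{1+t_k^2}}\,\frac{b_k}{\|b_k\|}+e_t^\perp.$$
Then
$$r_t=\mu+\sum_k\sqrt{1+t_k^2}\,Z_{kt}\frac{b_k}{\|b_k\|}+e_t^\perp,$$
whatever $Y_t$ is.

Taking $Y$ to be an independent copy of $Z$ gives $\mathbb P_v$. Taking $Y_t=Z_{t-1}$ gives a stationary 1-dependent Gaussian process with the same one-period law of $(F_t,e_t)$. It satisfies Assumption 2(c), because $e_s^\top e_t$ differs from $e_s^{\perp\top}e_t^\perp$ by $K$ products of standard normal variables. Its long-run covariance is diagonal, and the $k$th entry is multiplied by
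$$1+\frac{2t_k}{1+t_k^2}\ge1+(2p)^{-1/2}.$$
Both laws belong to $\mathcal C_\phi$ and generate identical returns.

*Step 2: the logarithmic term.* Let $q=\lfloor(\log T)^{1/y}\rfloor$ and $\tau=(2KqT)^{-1/2}$. Compare $\mathbb P_v$ with the law in which the coordinates of $f_t$ are independent Gaussian processes with variance one, autocovariance $\tau$ at lags $1,\dots,q$, and zero beyond. The errors remain independent of the factors.

Each coordinate has covariance operator $I+A$ with $\|A\|\le2q\tau\to0$. For Gaussian processes, $\alpha(h)$ is at most the largest correlation between linear functions of the past and the future (Kolmogorov and Rozanov, 1960). Hence $\alpha(h)=0$ for $h>q$. For $h\le q$, large $T$ and $C_0\ge4$,
$$\alpha(h)\le\frac{2q\tau}{1-2q\tau}\le T^{-1/4}\le e^{-h^y/C_0}.$$
So the new law belongs to $\mathcal C_\phi$.

Let $A_T$ be the $T\times T$ section of $A$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the divergence from $\mathbb P_v$ is at most $K\|A_T\|_F^2/2\le KqT\tau^2=1/2$. Finally, $V_g$ is multiplied by $1+2q\tau=1+\sqrt{2q/(KT)}$.

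*Step 3: the term $\psi_T$.* Let $u_t$ be i.i.d. $N(0,I_K)$. Set $f_{2t}=(u_{2t}+u_{1,t-1})/\sqrt2$ and $f_{kt}=u_{kt}$ for $k\ne2$, independently of the errors. This process is 1-dependent and has $\mathrm{Var}(f_t)=I_K$. Its $V_g$ is positive definite with $V_{g,12}=\sqrt{3/8}$. By (5.1),
$$M=\sqrt{d(t^2+\beta^2)}+z\sqrt{t^2+2V_{g,12}\beta t+\tfrac34\beta^2},\qquad t=\frac1{1+h}.$$
The derivative in $t$ is bounded below by a positive constant on $[0,1]$.

Apply Lemma 1 with $h_0=p^\phi/2$ and $h_1=\min(p^\phi,s_T)/2$. All the laws have $h\le p$ and $\Lambda\ge p^\phi/6$, so they belong to $\mathcal C_\phi$. The divergence is at most $1/2$, even with observed factors. The values of $M$ differ by at least
$$\frac{c\,h_1}{(1+h_0)(1+h_0+h_1)}\ge\frac{c\,\psi_T}6.\qquad\square$$

### A.3 Basic Lemmas

Assumptions 1–4 hold throughout this subsection. The tail condition gives $|X|_k\le Ck^{1/y}$ for every coordinate $X$ of $F_t$, $e_t$ or $r_t$. We use two standard inequalities.

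First, for variables separated by $h$ periods and $k>2$ (Davydov, 1968),
$$|\mathrm{Cov}(X,Y)|\le C\alpha(h)^{1-2/k}|X|_k|Y|_k,\tag{A.1}$$
where we set $\alpha(0)=1$. By Assumption 4, $(pT)^k\alpha(n)^{1/2}\to0$ for every fixed $k$.

Second, let $X_t$ be centered and stationary, satisfy Assumption 1(b), and have $\mathbb P(|X_t|>s)\le C\exp(-s^{y/2}/C)$. Theorem 1 of Merlevède, Peligrad and Rio (2011) implies, for $x>1$ and $n\ge4$,
$$\mathbb P\Big(\Big|\sum_{t\le n}X_t\Big|\ge x\Big)\le n\exp(-x^{y/3}/C)+2\exp\{-x^2/(Cn)\}.\tag{A.2}$$

Put $\kappa_T=T^{-1/2}+p^{-1}$.

**Lemma 2.** *With probability tending to one, $\|W\|^2=\|\hat J^{-1}\|\le C/p$. There is an orthogonal matrix $O$ such that*
$$\|B^\top W-O\|+p^{-1/2}\|\hat B-BO\|+\|\hat\mu_f-O^\top\mu_f\|=O_p(\kappa_T),$$
$$\|\hat\Sigma_e-\Sigma_e\|+\|\hat\Pi-\Pi\|+\|\hat a-O^\top a\|=O_p(m\omega_T^{1-\varsigma}).$$
*Also $\|a\|\le C$. The same holds if $I_1$ is replaced by the full sample.*

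*Proof.* Write $S_1=BB^\top+\Sigma_e+\Delta$. By (A.1), $\mathrm E\|\Delta\|_F^2\le Cp^2/T$. By (A.2), a union bound and $\log p=o(T^{y/6})$, the event $\|\Delta\|_{\max}\le C\sqrt{\log p/T}$ has probability tending to one. We work on this event.

Weyl's inequality gives $\lambda_K(S_1)\ge p/C_0-p\|\Delta\|_{\max}\ge p/(2C_0)$, which is the first claim. With $H=B^\top W$,
$$I_K=H^\top H+W^\top(\Sigma_e+\Delta)W,\qquad\hat B=S_1W=BH+(\Sigma_e+\Delta)W.$$
Let $O$ be the orthogonal polar factor of $H$. Then $\|H-O\|\le\|H^\top H-I_K\|\le C(1+\|\Delta\|)/p$. This is $O_p(\kappa_T)$, and it is at most $C\omega_T$ on our event. The bound for $\hat B$ follows. The bound for $\hat\mu_f=H^\top\mu_f+W^\top(\bar r-\mu)$ follows from $\mathrm E\|\bar r-\mu\|^2\le Cp/T$.

Each row of $\hat B-BO$ has norm at most
$$C\|H-O\|+(C_0+\sqrt p\,\|\Delta\|_{\max})\|W\|\le C\omega_T.$$
Hence $\|S_1-\hat B\hat B^\top-\Sigma_e\|_{\max}\le\tau/2$ for $\tau=C_\tau\omega_T$ and large $C_\tau$. As in Bickel and Levina (2008), each thresholded off-diagonal entry then has error at most $3\min(|\Sigma_{e,ij}|,\tau)\le3|\Sigma_{e,ij}|^\varsigma\tau^{1-\varsigma}$. Summing along rows gives $\|\hat\Sigma_e-\Sigma_e\|\le Cm\omega_T^{1-\varsigma}$.

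Finally, $\Sigma_e$ and $G/p$ have eigenvalues bounded away from zero and infinity. So $a$ and $\Pi$ are bounded and locally Lipschitz functions of $(B/\sqrt p,\Sigma_e)$ in spectral norm. Replacing $B$ by $BO$ changes $a$ to $O^\top a$ and leaves $\Pi$ unchanged. Since $\kappa_T\le Cm\omega_T^{1-\varsigma}$, the remaining bounds follow. $\square$

**Lemma 3.** $\|\hat V-O^\top V_gO\|=O_p(\eta_T)$.

*Proof.* Let $\Gamma$ and $\Gamma_e$ be the long-run covariances of $r_t$ and $e_t$. We have $\hat V=W^\top\hat\Gamma W$, where $\hat\Gamma$ is the estimator in (3.2) applied to $r_t$. We first show that $\mathrm E(\hat\Gamma_{ij}-\Gamma_{ij})^2\le Cq_T/T$.

By (A.1), the autocovariances and fourth cumulants of the coordinates of $r_t$ are absolutely summable, uniformly in the coordinates (see Andrews, 1991, Lemma 1). Consider the estimator centered at $\mu$. Its bias is at most $C/T+C\exp\{-q_T^y/(4C_0)\}\le CT^{-1/2}$. Its variance is $T^{-2}$ times a sum, over $|s-t|\le q_T$ and $|s'-t'|\le q_T$, of two products of covariances and one cumulant. For each $(s,t)$ the sum over $(s',t')$ is bounded, so the variance is $O(q_T/T)$.

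Centering at $\bar r$ adds three products, each of a centered sample mean and a centered weighted mean with weights $O(q_T)$. Their fourth-moment norms are $O(T^{-1/2})$ and $O(q_TT^{-1/2})$, so the correction has $L^2$ norm $O(q_T/T)$. This proves the entrywise bound. Consequently
$$\|\hat V-W^\top\Gamma W\|\le\|W\|^2\|\hat\Gamma-\Gamma\|_F=O_p(\sqrt{q_T/T}).$$

By (A.1) and Assumption 2(c), $\|B^\top\Gamma_eB\|\le Cp$ and $\|\Gamma_e\|\le\mathrm{tr}\,\Gamma_e\le Cp$. Since $W=\hat B\hat J^{-1}$, Lemma 2 gives
$$\|\Gamma_e^{1/2}W\|\le\big(\|\Gamma_e^{1/2}B\|+\|\Gamma_e\|^{1/2}\|\hat B-BO\|\big)\|\hat J^{-1}\|=O_p(p^{-1/2}+\kappa_T).$$
The joint long-run covariance of $(F_t,e_t)$ is positive semidefinite. With $H=B^\top W$, the Cauchy–Schwarz inequality therefore yields
$$\|W^\top\Gamma W-H^\top V_gH\|\le2\|V_g^{1/2}H\|\,\|\Gamma_e^{1/2}W\|+\|\Gamma_e^{1/2}W\|^2.$$
Now use $\|V_g\|\le C$ and $H=O+O_p(\kappa_T)$. $\square$

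**Lemma 4.** *Let $Z_j=n^{-1}\sum_{t\in I_j}(e_tr_t^\top-\Sigma_e)$. For deterministic $u$ with $\|u\|\le Cp^{-1/2}$, the vector $Z_ju$ is centered, and $\Xi(u)=n\,\mathrm{Var}(Z_ju)$ satisfies*
$$\|\Xi(u)\|_F\le C\sqrt p,\qquad\|\Xi(u)\|\le C\ell_p.$$

*Proof.* Let $g_t=u^\top r_t$. Since $|g_t|\le C\|r_t\|/\sqrt p$, we have $|g_t|_k\le Ck^{1/y}$ for $k\ge2$. The vector $Z_ju$ is the average of the centered vectors $X_t=e_tg_t-\Sigma_eu$. Primes denote an independent copy of the whole process.

By (A.1), $\mathrm Ee_1^\top e_T=o(1)$, so Assumption 2(c) gives $\mathrm E(e_1^\top e_T)^4\le Cp^2$. Expand the fourth power into $p^4$ products and apply (A.1) to each. This gives
$$\mathrm E(e_0^\top e_0')^4\le Cp^2+Cp^4\alpha(T-1)^{1/2}\le Cp^2.$$
The variable $X_0^\top X_0'$ is obtained by centering $g_0g_0'e_0^\top e_0'$ in each argument. By Hölder's inequality,
$$|X_0^\top X_0'|_3\le4|g_0g_0'|_{12}\,|e_0^\top e_0'|_4\le C\sqrt p.$$
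The pair of independent processes has mixing coefficients at most $2\alpha(h)$ (Bradley, 2005, Section 5), and $\mathrm EX_0^\top X_0'=0$. Thus (A.1) gives
$$\|\mathrm EX_0X_h^\top\|_F^2=\mathrm E\{(X_0^\top X_0')(X_h^\top X_h')\}\le Cp\,\alpha(h)^{1/3}.$$
Taking square roots and summing over $h$ proves the Frobenius bound.

For a unit vector $v$, put $Y_t=v^\top X_t$. Markov's inequality with $k\asymp\log p$ gives $\mathbb P\{|g_0|>C(\log p)^{1/y}\}\le p^{-2}$. Splitting on this event,
$$\mathrm EY_0^2\le C(\log p)^{2/y}v^\top\Sigma_ev+p^{-1}\big(\mathrm E\|e_0\|^4g_0^4\big)^{1/2}\le C(\log p)^{2/y}.$$
This bounds $|\mathrm{Cov}(Y_0,Y_h)|$ for $h\le(4C_0\log p)^{1/y}$. For larger $h$, (A.1) gives the bound $Cp\,\alpha(h)^{1/2}\le C\exp\{-h^y/(4C_0)\}$. Summing gives $v^\top\Xi(u)v\le C(\log p)^{3/y}$. Under (4.1), $|Y_0|_3\le2|v^\top e_0|_4|g_0|_{12}\le C$, and (A.1) bounds the sum by a constant. $\square$

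**Lemma 5.** $\hat\Lambda-\Lambda=O_p(s_T+\Lambda\nu_T)$.

*Proof.* Let $\hat a_j=(W^\top S_jW)^{-1}W^\top\mathbf 1_p$ for $j=2,3$. Since $W^\top S_jW=I_K+W^\top(S_j-S_1)W=I_K+O_p(T^{-1/2})$, we have $\hat a_j=O_p(1)$.

Define $Q=I_p-B(W^\top B)^{-1}W^\top$ and $A=Q^\top\hat\Pi Q$. Both depend on the data only through block 1. We have $QB=0$, and $Q\hat\theta_j=\hat\theta_j$ because $W^\top\hat\theta_j=0$. Also
$$S_j=B\Big(n^{-1}\sum_{t\in I_j}F_tr_t^\top\Big)+\Sigma_e+Z_j.$$
Applying $Q$ removes the factor part exactly, and gives
$$\hat\theta_2^\top\hat\Pi\hat\theta_3=(\theta-\Sigma_eW\hat a_2-Z_2W\hat a_2)^\top A\,(\theta-\Sigma_eW\hat a_3-Z_3W\hat a_3).\tag{A.3}$$
By Lemma 2, there is an event determined by block 1, with probability tending to one, on which $\sqrt p\|W\|$, $\|Q\|$ and $\|A\|$ are bounded. In the moment calculations, set $W$ and $A$ to zero off this event.

Let $u,u'$ be columns of $W$, and let $v$ be determined by block 1 with $\|v\|\le1$. If the blocks were independent, conditioning on block 1 and applying Lemma 4 would give
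$$\mathrm E(v^\top Z_ju)^2\le\frac{C\ell_p}T,\qquad\mathrm E\{(Z_2u)^\top AZ_3u'\}^2=\frac{\mathrm E\,\mathrm{tr}\{\Xi(u)A\Xi(u')A\}}{n^2}\le\frac{Cp}{T^2}.\tag{A.4}$$
Each square in (A.4) expands into at most $p^8$ terms $Y_1Y_2Y_3$, where $Y_j$ depends on block $j$ and has bounded moments of every fixed order. Two applications of (A.1) give
$$|\mathrm EY_1Y_2Y_3-\mathrm EY_1\,\mathrm EY_2\,\mathrm EY_3|\le C\alpha(n)^{1/2}.$$
Since $p^8\alpha(n)^{1/2}=o(T^{-2})$, both upper bounds in (A.4) hold for the dependent blocks.

Because $\Pi B=0$, we have $A-\Pi=Q^\top(\hat\Pi-\Pi)Q$. Also $\|\theta\|^2\le C_0D$ and $\|\Sigma_eW\|=O_p(p^{-1/2})$. Expand (A.3), and apply (A.4) with $v$ proportional to $A\theta$ or to a column of $A\Sigma_eW$. We obtain
$$\hat\theta_2^\top\hat\Pi\hat\theta_3-D=O_p\Big\{Dm\omega_T^{1-\varsigma}+\big(\sqrt D+p^{-1/2}\big)\big(p^{-1/2}+\sqrt{\ell_p/T}\big)+s_T\Big\}.$$
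This is $O_p\{(1+D)\nu_T+s_T\}$. By Lemma 2 and $N=I_K+O(1/p)$,
$$\|P^\perp_{\hat\mu_f}\hat a\|^2=\|P^\perp_{N\mu_f}Na\|^2+O_p(\nu_T).\tag{A.5}$$
Theorem 1 and $1+D\le(C_0+1)\Lambda$ finish the proof. $\square$

### A.4 Proof of Theorem 3 and Corollary 1

By Lemma 3, $(1-t)V_g\preceq O\hat VO^\top\preceq(1+t)V_g$ with $t=O_p(\eta_T)$. Homogeneity, monotonicity and rotation invariance of $\chi$ give $\chi(\hat V)-\chi(V_g)=O_p(\eta_T)$. With Lemma 2, this proves $\hat d-d=O_p(\eta_T)$. The bound for $\hat\Lambda/\Lambda$ is Lemma 5.

The map $\mathsf x$ is rotation equivariant and affine in $1/\lambda$, with coefficients that are smooth for $u\ne0$. Its argument $b$ enters only with the factor $1/\lambda$. So Theorem 1 and Lemma 2 give
$$\mathsf x(\hat\mu_f,\hat a,\Lambda)=O^\top x^*+O_p(\kappa_T+\nu_T/\Lambda).$$
Since $\bar\alpha\le\|x^*\|\le C$, for any random $\lambda\in(0,\infty]$,
$$|\hat M(\lambda)-M|\le O_p(\eta_T+\nu_T/\Lambda)+O_p(1)\,|\lambda^{-1}-\Lambda^{-1}|.\tag{A.6}$$

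For fixed $R\ge1$, let $\mathcal E_R=\{|\hat\Lambda-\Lambda|\le R(s_T+\Lambda\nu_T)\}$. By Lemma 5, its probability is eventually as close to one as we wish if $R$ is large. Take $T$ so large that $R\nu_T\le1/4$, and let $\lambda=\max(\hat\Lambda,s_T)$. On $\mathcal E_R$ there are two cases.

- If $\Lambda\ge4Rs_T$, then $\lambda=\hat\Lambda\ge\Lambda/2$, so $|\lambda^{-1}-\Lambda^{-1}|\le2R(s_T/\Lambda+\nu_T)/\Lambda$.
- If $\Lambda<4Rs_T$, then $\lambda>\Lambda/(4R)$, so $|\lambda^{-1}-\Lambda^{-1}|\le4R/\Lambda\le16R^2\Lambda^{-1}\min(1,s_T/\Lambda)$.

Since $\Lambda\ge p^\phi/C_0$, both bounds are $O(\psi_T+p^{-\phi}\nu_T)$. Now (A.6) proves Theorem 3.

The first sentence of Corollary 1 follows from Theorems 2 and 3, since $\eta_T+\nu_T\to0$. For the rest we check that $p^{-\phi}\nu_T=O(\eta_T+\psi_T)$.

In case (a), $p^{-\phi}\le\eta_T$. In case (b), $p^{-\phi}\sqrt{\ell_p/T}=O(T^{-1/2})$. The term $p^{-\phi}m\omega_T$ is $O(\omega_T)=O(\eta_T)$ when $p\le T^{1/\phi}$, and $O(1/T)$ otherwise. In case (c), $\nu_T=O(\eta_T)$ when $p\le T^2$, and $\psi_T=1$ otherwise. The Gaussian laws of Theorem 2 satisfy (4.1). $\square$

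### A.5 Proof of Theorem 4

*Validity.* We show that $\hat M_S\ge M-o_p(1)$. On $\mathcal E_R\cap\{\hat\Lambda\ge k_Ts_T\}$,
$$|\hat\Lambda-\Lambda|\le R\hat\Lambda/k_T+R\nu_T\Lambda.$$
Thus $\hat\Lambda/\Lambda\to1$ on this event, and (A.6) applies.

Suppose instead that $\hat\Lambda<k_Ts_T$. When $\hat V\succeq0$, the function $\hat M(\lambda)$ is convex in $1/\lambda$. Hence $\hat M_S\ge\hat M(\lambda')$ for $\lambda'=\max(\Lambda,\underline\Lambda)$. By (A.5), $D\ge0$ and $\Lambda\ge1/C_0$, we have $\underline\Lambda\le\Lambda+o_p(1)$. So $1/\lambda'-1/\Lambda=o_p(1)$, and (A.6) applies again.

Let $\sigma^2=x^{*\top}V_gx^*\ge\bar\alpha^2/C_0$. By (2.2) and (2.3), $w^*$ is feasible whenever
$$\sqrt T\,x^{*\top}(\bar F-\mu_f)/\sigma\ge-z+o_p(1).$$
The summands have uniformly bounded moments of every order and satisfy Assumption 1(b). The variance of the left side tends to one. The central limit theorem for strongly mixing triangular arrays (Ekström, 2014) makes it asymptotically standard normal along every sequence of laws in $\mathcal C_0$. This proves validity.

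*(i) implies (ii) and (iii).* Statement (iii) follows from Theorem 3. Choose $k_T\to\infty$ with $k_Ts_T=o(p^\phi)$, for example $k_T=(p^\phi/s_T)^{1/2}$. On $\mathcal C_\phi$ we then have $\hat\Lambda\ge k_Ts_T$ with probability tending to one. By (A.6), $\hat M_S=M+o_p(1)$, so the safe rule is tight.

*(ii) implies (i).* This follows from Theorem 5(b) with $\mu_0=1/2$, proved independently below, because $\mathbb P_0\in\mathcal C_0$ and $\pi(\infty)<1-\epsilon$.

*(iii) implies (i).* If (i) fails, pass to a subsequence on which $s_T\ge cp^\phi$. Necessarily $\phi<1/2$. Apply Lemma 1 to the baseline laws with $\mu_0=1/2$, $h_0=p^\phi$ and $h_1=2p^\phi$. By (5.1), the two values $\Lambda_0$ and $\Lambda_1$ satisfy $\Lambda_1/\Lambda_0\ge2-o(1)$. Under (iii), the event $\{\tilde\Lambda\le3\Lambda_0/2\}$ would have probability tending to zero under $\bar{\mathbb Q}$ and to one under $\mathbb Q$. This contradicts Lemma 1. $\square$

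### A.6 Proof of Theorem 5

*Part (a).* Here $v=0$, and $W$ and $\hat B$ use the full sample. Let $\mathbf F$, $\hat{\mathbf F}$ and $\mathbf E$ have columns $F_t$, $\hat F_t$ and $e_t$. Since $p\asymp T$, the Gaussian matrix $\mathbf E$ has norm $O_p(\sqrt T)$. Lemma 2 gives
$$\|\hat{\mathbf F}-O^\top\mathbf F\|\le\|B^\top W-O\|\,\|\mathbf F\|+\|W\|\,\|\mathbf E\|=O_p(1).$$
We have $\hat B=BH_1+T^{-1}\mathbf E\hat{\mathbf F}^\top$, where $H_1=T^{-1}\mathbf F\hat{\mathbf F}^\top=O+o_p(1)$. Therefore, in Euclidean norm,
$$\hat BH_1^{-1}\iota_1=\mathbf 1_p+\xi+o_p(1),\qquad\xi=T^{-1}\textstyle\sum_te_tF_{1t}.$$
Given the factors, $\xi\sim N(0,T^{-2}\sum_tF_{1t}^2\,I_p)$. Thus $\|\xi\|^2\to\gamma$ and $\|P_B\xi\|\to0$ in probability. Lemma 2 also gives $\|P_{\hat B}-P_B\|=o_p(1)$. Applying $P^\perp_{\hat B}$ to the last display yields
$$\|P^\perp_{\hat B}\mathbf 1_p\|^2=\|P^\perp_{\hat B}\xi\|^2+o_p(1)\to\gamma.$$

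The plug-in value of $D$ is $\min_b(\mathbf 1_p-\hat Bb)^\top\hat\Sigma_e^{-1}(\mathbf 1_p-\hat Bb)$. By (5.2) it tends to $\gamma$, although $D=0$. As in Lemma 2, $O\hat a\to\iota_1$ and $O\hat\mu_f\to\mu_0\iota_2$. Apply Theorem 1 to the estimated model. The plug-in value of $\Lambda$ tends to $1+\gamma$, and the plug-in portfolio $\hat w$ satisfies
$$O\hat B^\top\hat w\to\iota_1/(1+\gamma)+\beta\iota_2.$$
Since $\hat a^\top\hat\mu_f\to0$, the identities in A.1 and the Sherman–Morrison formula show that the estimated minimum variance portfolio has estimated return $o_p(1)$. An inequality constraint would therefore bind as well.

By (5.2), $\hat d\to d$ and $\hat M\to\mathsf M(1/(1+\gamma))$. Under $\mathbb P_0$, $\|x^*\|^2=1+\beta^2$ and
$$\sqrt T\,x^{*\top}(\bar F-\mu_f)\sim N\big(0,\,1+(1-\mu_0^2)\beta^2\big).\tag{A.7}$$
Now (2.3) gives the limit $\pi(\gamma)$.

For the estimated feasible set, note that $w^*=B(B^\top B)^{-1}x^*$ and $\hat B\hat\mu_f=P_{\hat B}\bar r$. By Lemma 2, $\|P^\perp_{\hat B}B\|\le\|\hat B-BO\|=O_p(1)$. Hence $\|P^\perp_{\hat B}w^*\|=O_p(1/p)$ and $\|P^\perp_{\hat B}\bar r\|=O_p(1)$. Also $w^{*\top}\bar e=O_p\{(pT)^{-1/2}\}$. It follows that
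$$w^{*\top}\hat B\hat\mu_f=x^{*\top}\bar F+O_p(1/T),\qquad\|\hat B^\top w^*\|=\|x^*\|+o_p(1),$$
so the limit is unchanged.

*Part (b).* Pass to a subsequence on which $s_T\ge cp^\phi$, so that $\phi<1/2$. Fix $R\ge1$ and apply Lemma 1 to the baseline laws with $h_0=0$ and $h_1=Rp^\phi$. Then $\mathbb Q=\mathbb P_0$. For large $T$, every component of $\bar{\mathbb Q}$ lies in $\mathcal C_\phi$, has the same $d$ as $\mathbb P_0$, and has $M\le\mathsf M(1/(1+R))$.

For a tight rule and any $t>0$, the event
$$\{\hat d^{1/2}<\sqrt d-t\}\cup\{\hat M>\mathsf M(1/(1+R))+t\}$$
has vanishing probability under $\bar{\mathbb Q}$. By Lemma 1, the same is true under $\mathbb P_0$. Combine this with (2.3) and (A.7), and let $t\downarrow0$. Along the subsequence,
$$\limsup\ \mathbb P_0(w^*\in\mathcal F_{\hat\delta,\hat\rho})\le\pi(R).$$
Letting $R\to\infty$ completes the proof. $\square$
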